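# Stochastic Gradient Descent Beats the Bayesian Learning Coefficient in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a singular statistical model, Bayesian inference from $N$ samples has generalization error about $\lambda/N$, where $\lambda$ is the learning coefficient. Whether $\lambda$ also governs stochastic gradient descent (SGD) has been an open question. We show that it does not. We consider any regular analytic model whose matrix parameter is written as a product of at least three layers, with a true matrix of unknown rank $r\ge1$. We run one pass of unregularized, averaged SGD from a nearly balanced initialization at which gradient flow succeeds. The step sizes are small, apart from a burst of $\operatorname{polylog}N$ larger ones. The rescaled generalization error then follows the chi-squared law of an estimator that is told $r$, up to a probability that vanishes with the initial imbalance. For width $d$, the resulting coefficient is $r(2d-r)/2$, whereas $\lambda>d^2/4$. Without the burst, the coefficient is $d^2/2$ on an open set of the same initializations. The cause is state-dependent noise: fluctuations of the learned modes disconnect all superfluous hidden units.

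## 1 Introduction

Neural networks are singular models: their Fisher information degenerates, and their optimal parameters need not form a manifold. Singular learning theory describes Bayesian inference in such models. The generalization error is asymptotically $\lambda/N$, where the *learning coefficient* $\lambda$ is an invariant of the singularities of the loss [1].

Networks are trained by SGD, and the relation between SGD and the posterior is a standing problem for this theory [2]. Local learning coefficients are already used to measure the complexity of SGD-trained networks [3] and to model SGD itself [4]. To our knowledge, however, the leading constant in the generalization error of SGD has not been computed at a singular optimum of a deep network. It is therefore unknown whether $\lambda$ determines that constant, or even bounds it.

Deep linear networks (DLNs) are the natural test case, because their learning coefficient is known exactly [5, 6, 7]. Our starting point is the analysis of Corlouer, Semler, Strang and Gietelink Oldenziel [8]. They show that the noise covariance of SGD in a DLN factors through the Jacobian of the product map. Diffusion therefore vanishes along absent modes, and each mode amplitude acquires an Itô drift, obtained by pairing its Hessian with this covariance. They study learning dynamics, mainly for aligned and balanced weights. We apply their calculation to a different observable, the distance from a rank-$r$ subnetwork. The couplings that alignment removes turn out to contract this distance, and the contraction determines the learning curve.

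### 1.1 Contributions

All results concern discrete SGD, with no diffusion approximation or alignment assumption.

1. **Collapse to the true rank.** At depth three or more, the Itô drift contracts the distance from the rank-$r$ subnetworks, for arbitrary widths (Propositions 4.1 and 4.2).
2. **An exact learning curve.** With input and output dimensions $d_0$ and $d_L$, the generalization error multiplied by $2N$ has the limiting law $\chi^2_{r(d_0+d_L-r)}$ (Proposition 5.1). The algorithm uses neither $r$ nor a penalty.
3. **Separation from Bayes in both directions.** On an open set of initializations, changing $\operatorname{polylog}N$ step sizes moves the constant from above $\lambda$ to below it (Proposition 5.2).

The learning coefficient is thus neither an upper nor a lower bound for SGD.

### 1.2 Related work

#### 1.2.1 Learning curves of singular models

The learning coefficient of linear networks was computed for depth two in [5] and for all depths in [6, 7]. At depth two, learning curves are also known for maximum likelihood [9] and variational Bayes [10]. Recent work relates singularities to Langevin dynamics with isotropic noise [11] and derives generalization upper bounds from local learning coefficients [12]. These results do not give the learning curve of SGD.

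#### 1.2.2 Limit theorems for averaged SGD

Polyak and Juditsky [13] treat a nondegenerate minimum. Dereich and Kassing [14] allow a manifold of minima whose Hessian is nondegenerate in the normal directions. In a well-specified model, their constant is half the Hessian rank. This equals the local learning coefficient, so it is at least $\lambda$. Our limit points violate their hypothesis, which makes a smaller constant possible. Explicit penalties can also adapt to an unknown submodel [15, 16], whereas here the adaptation comes from sampling noise.

#### 1.2.3 Noise-induced collapse

Chen et al. [17] introduced stochastic collapse onto subnetworks. They related it to the benefit of large learning rates in a decoupled two-layer model. Related stability and rank-deficiency results appear in [18, 19], and [20] studies label noise in matrix sensing. The slow descent of the Hessian trace along a manifold of minima is due to [21, 22, 23]. We use the limit-map method of Katzenberger [24] in the form developed by Li, Wang and Arora [23]. Since our set of minima is singular, we apply it to an auxiliary smooth manifold.

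## 2 Preliminaries

### 2.1 Deep linear networks and the learning coefficient

Let $p(z\mid W)$ be a statistical model indexed by matrices $W\in\mathbb R^{d_L\times d_0}$, and put $\ell(W;z)=-\log p(z\mid W)$. Samples $Z_0,Z_1,\dots$ are drawn independently from $p(\cdot\mid M)$, where $M$ has rank $r$. The **generalization error** is
$$\mathcal E(W)=\mathbb E\,[\ell(W;Z)-\ell(M;Z)].$$
A DLN has parameters $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. We write
$$W(\theta)=W_L\cdots W_1,\qquad \mathcal L(\theta)=\mathcal E(W(\theta)),\qquad d_*=r(d_0+d_L-r).$$
Thus $d_*$ is the dimension of the manifold of rank-$r$ matrices. The products of the layers above and below layer $l$ are $W_{>l}$ and $W_{<l}$. All norms are Euclidean. Constants $c,C>0$ may depend on the model, $M$, the depth and the widths.

The local learning coefficient at a zero of $\mathcal L$ is the supremum of those $s$ for which $\mathcal L^{-s}$ is locally integrable. Its minimum over all zeros is $\lambda$. Under the standard conditions of [1], $N$ times the Bayesian generalization error has a limiting law with mean $\lambda$. If all widths equal $d$, and $a$ is the remainder of $d-r$ modulo $L$, then [6, 7] give
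$$\lambda=\frac{d_*}{2}+\frac{(L+1)(d-r)^2+a(L-a)}{4L}.\tag{1}$$
This formula applies whenever $\mathcal E(W)$ vanishes only at $M$ and is comparable to $|W-M|^2$ nearby. We use it only for comparison.

### 2.2 Online SGD with a burst

SGD uses each sample once:
$$\theta_{k+1}=\theta_k-\eta_k\nabla_\theta\,\ell(W(\theta_k);Z_k),\qquad 0\le k<N.$$
Put $N_1=\lceil N^{7/8}\rceil$ and fix an integer $j_0$. The schedule has three stages.

- **Warm-up:** $N_1$ steps of size $N^{-3/4}$.
- **Burst:** steps of size $j^{-4/9}$, for $j=j_0,\dots,\lceil(\log N)^{10}\rceil$.
- **Final stage:** all remaining steps have size $N^{-3/4}$.

The output $\bar\theta_N$ is the average of $\theta_k$ over $3N_1\le k<N$.

### 2.3 Assumptions

**(A1) Regular base model.** The function $\mathcal E$ is real analytic, vanishes only at $M$, and satisfies $\nabla\mathcal E=\mathbb E\nabla\ell$. Moreover, $\nabla^2\mathcal E(M)=\operatorname{Cov}\nabla\ell(M;Z)\succ0$.

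**(A2) Moments.** On bounded sets of $W$, every moment of $\nabla\ell(W;Z)$ is bounded, and $\mathbb E|\nabla\ell(W;Z)-\nabla\ell(M;Z)|^2\le C|W-M|^2$.

**(A3) Architecture.** We have $L\ge3$ and $1\le r\le\min_l d_l$.

Examples include linear regression and matrix sensing with isotropic Gaussian noise, and multi-label logistic regression. Nondegenerate bounded inputs suffice in each case, and the first two also allow Gaussian inputs.

The **imbalance** of $\theta$ is
$$\operatorname{imb}(\theta)=\sum_{l<L}|W_{l+1}^\top W_{l+1}-W_lW_l^\top|.$$
Any initialization of norm $\alpha$ has imbalance $O(\alpha^2)$. Let $\mathcal B$ be the set of factorizations of $M$ with zero imbalance.

We call $\theta_0$ **successful** if the gradient flow of $\mathcal L$ from $\theta_0$ satisfies $W(\theta(t))\to M$. For regression with whitened inputs, every critical point has $W^\top(M-W)=0$ and $(M-W)W^\top=0$. Hence either $W=M$ or $|W-M|\ge\sigma_r(M)$ there, and every initialization with $|W(\theta_0)-M|<\sigma_r(M)$ is successful. So is $W_l=\alpha I$ with $\alpha>0$, when the widths are equal and $M\succeq0$.

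## 3 Noise-induced drift near a rank-$r$ subnetwork

Choose an $r$-dimensional subspace $U_l$ in each hidden layer, and put $U_0=\mathbb R^{d_0}$ and $U_L=\mathbb R^{d_L}$. Define
$$\mathcal S(U)=\{\theta:\ W_lU_{l-1}\subset U_l,\ \ W_lU_{l-1}^\perp\subset U_l^\perp\ \text{ for all }l\},\qquad \mathcal M=\bigcup_U\mathcal S(U).$$
In adapted orthonormal bases, call the units in $U_l$ **active** and the others **spare**. On $\mathcal M$, spare units are connected only to other spare units. Let $D$ be the sum of the squares of these spare-to-spare weights, and let $\rho(\theta)=\operatorname{dist}(\theta,\mathcal M)$.

We first write the Jacobian factorization of the noise in convenient coordinates. Throughout, $\theta'$ denotes the result of one step of size $\eta$ from $\theta$.

**Proposition 3.1 (Noise structure).**

(i) *For every matrix $G$, the map $\theta\mapsto\theta+dW(\theta)^\top G$ preserves each $\mathcal S(U)$ and its spare-to-spare weights. Where $W(\theta)$ is near $M$, the set $\mathcal M$ is a smooth submanifold and $D$ is smooth on it.*

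(ii) *Matrices near $M$ have smooth coordinates $F=(f,g)$, with $f\in\mathbb R^{d_*}$, in which $\mathcal E=\frac12|F|^2$. The rank-$r$ matrices form a graph $g=h(f)$ with $h(f)=O(|f|^2)$. Regarding $F$ as a function of $\theta$,*
$$\boxed{\ \theta'=\theta+\eta\sum_b\zeta_b\nabla F_b(\theta),\qquad \mathbb E\zeta=-F,\qquad \mathbb E|\zeta-\zeta^*|^2\le C|F|^2.\ }\tag{2}$$
*The vector $\zeta$ has bounded moments. The vector $\zeta^*$ depends only on the sample and has mean zero and identity covariance.*

(iii) *Put $K_{ij}=\nabla f_i\cdot\nabla f_j$, $R=\operatorname{tr}K$ and $R_0=\max_{\mathcal B}R$. The set*
$$\mathcal C=\{\theta\in\mathcal M:\ W(\theta)=M,\ D=0,\ R\le R_0+2\}$$
*is compact and contains $\mathcal B$. The matrix $K$ is positive definite on $\mathcal C$.*

The proof is in Appendix A. Although the set of minima $\{F=0\}$ is singular in general, the larger set $\Gamma=\{f=0\}$ is a manifold near $\mathcal C$. Consider the vector field
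$$v=-\sum_i f_i\nabla f_i-\sum_a h_a(f)\nabla g_a,$$
which agrees with $-\nabla\mathcal L$ on $\mathcal M$. Let $\Pi(\theta)\in\Gamma$ be the limit of its flow from $\theta$.

We use the following standard theorem [25, 26]. If a smooth vector field vanishes on a manifold, and its derivative there has as many eigenvalues with negative real part as the codimension, then its limit map is smooth near that manifold. It applies because the derivative of $v$ on $\Gamma$ is $-\sum_i\nabla f_i\nabla f_i^\top$.

Functions defined near $\mathcal C$ are extended to all parameters by a fixed nonnegative smooth cutoff, equal to one near $\mathcal C$.

**Proposition 3.2 (Fast and slow variables).** *There is a neighborhood $\mathcal N$ of $\mathcal C$ with the following property. Suppose $\theta\in\mathcal N$, the step size is sufficiently small, and $\rho(\theta)\le\eta^3$. Then*
$$\mathbb E|f(\theta')|^4\le(1-c\eta)|f(\theta)|^4+C\eta^3.\tag{3}$$
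*For each fixed smooth function $u$ on $\Gamma$, the observable $\tilde u=u\circ\Pi$ satisfies*
$$\begin{aligned}\mathbb E[\tilde u(\theta')-\tilde u(\theta)]&=-\tfrac14\eta^2(\nabla_\Gamma u\cdot\nabla_\Gamma R)(\Pi\theta)+O(\eta^2|f|+\eta^3),\\ \mathbb E|\tilde u(\theta')-\tilde u(\theta)|^2&=O(\eta^2|f|^2+\eta^4).\end{aligned}\tag{4}$$

The proof is in Appendix B. The learned modes relax in about $1/\eta$ steps, while the factorization moves over about $1/\eta^2$ steps.

## 4 Noise in the learned modes disconnects the spare units

We next compute the drift of an observable that measures distance from $\mathcal M$.

**Proposition 4.1 (Contraction).** *For a sufficiently large constant $\kappa$, let $V=(e^{\kappa R}\rho^2)\circ\Pi$. After shrinking $\mathcal N$, we have $c\rho^2\le V\le C\rho^2$ on $\mathcal N$. Under the hypotheses of Proposition 3.2,*
$$\boxed{\ \mathbb EV(\theta')\le(1-c\eta^2)V(\theta).\ }\tag{5}$$

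The proof is in Appendix C, which is the only place where depth matters. When $L\ge3$, no hidden layer touches both the input and the output. To second order, a weakly connected spare unit can then change $W$ only in directions that the active units already fit. The noise in those directions acts on the spare unit as weight decay.

**Proposition 4.2 (Collapse along a schedule).** *Given positive step sizes $\eta_0,\dots,\eta_m$, put*
$$S_j=\sum_{i<j}\eta_i^2,\qquad \Xi=\sum_{j\le m}\eta_j^{7/3}.$$
*Start SGD within distance $\varepsilon>0$ of $\mathcal B$, where, with $c$ as in (5),*
$$\varepsilon^2\le\Xi\,\min_{j\le m}\eta_j^6e^{cS_j}.\tag{6}$$
*With probability at least $1-C\Xi$, we have $\theta_j\in\mathcal N$ and $\rho(\theta_j)\le\eta_j^3$ for every $j\le m$.*

The proof is in Appendix D. Our burst makes $S_j$ much larger than $\log N$ while keeping $\Xi$ small. Afterwards, all singular values of $W$ beyond the $r$-th are $O(N^{-9/4})$, far below the statistical resolution $N^{-1/2}$.

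## 5 Limiting distribution of the generalization error

The following is our main result.

**Proposition 5.1 (Learning curve of SGD).** *Assume (A1)–(A3). There is a constant $C$ such that, if $j_0\ge C$ and $\theta_0$ is successful with $\operatorname{imb}(\theta_0)\le j_0^{-C}$, then*
$$\limsup_{N\to\infty}\ \sup_t\Big|\Pr\big(2N\mathcal L(\bar\theta_N)\le t\big)-\Pr(\chi^2_{d_*}\le t)\Big|\le Cj_0^{-1/27}.$$
*If $\theta_0$ is successful and balanced, the choice $j_0=\lceil\log N\rceil$ gives*
$$\boxed{\ 2N\,\mathcal L(\bar\theta_N)\ \xrightarrow{\ d\ }\ \chi^2_{r(d_0+d_L-r)}.\ }$$

The initialization is fixed as $N$ grows. In the second statement the schedule depends on $N$ alone, yet the limit is the classical law of maximum likelihood with $r$ known. If all widths equal $d>r$, formula (1) gives $d_*/2<\lambda$. The constant for SGD is then below the local learning coefficient of *every* optimum.

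**Proposition 5.2 (Learning curve without the burst).** *Suppose gradient flow from $\theta_0$ converges to a factorization of $M$ at which $dW$ is surjective. If all step sizes equal $N^{-3/4}$, then*
$$2N\mathcal L(\bar\theta_N)\xrightarrow{\ d\ }\chi^2_{d_0d_L}.$$
*For equal widths and each fixed large $j_0$, a nonempty open set of initializations satisfies the hypotheses of both propositions.*

Both proofs are in Appendix E. The first assertion of Proposition 5.2 is a version of [14] for our schedule. For width $100$, depth $3$ and rank $1$, the constants compare as follows.

| Method | Constant in the $1/N$ learning curve |
|---|---|
| SGD with the burst | $99.5$ |
| Bayesian inference | $3366.5$ |
| SGD without the burst, as in Proposition 5.2 | $5000$ |

## 6 Discussion

The posterior spreads over the functions that the data cannot distinguish, including those produced by spare units. SGD can disconnect these units, and its noise vanishes on them once they are disconnected. It then pays only for the $d_*$ directions in which the learned matrix can move. The geometry of the loss alone therefore does not determine its learning curve.

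**Limitations.** We assume that gradient flow succeeds and that the initial imbalance is small. For fixed nonzero imbalance, our bound leaves a small failure probability. We compare limiting distributions, and do not prove convergence of expectations. As with other estimators that adapt to a submodel [27], the result is pointwise in $M$ and is not uniform as $\sigma_r(M)\to0$. The proof does not cover $L=2$ or $r=0$.

**Future directions.** It would be useful to find the smallest value of $\sum_k\eta_k^2$ that yields the constant $d_*/2$. Redundant nonlinear neurons are another natural case. Their second-order effect need not lie in directions already fitted, so they may behave differently.

## Appendix A. Geometry of the subnetworks; proof of Proposition 3.1

**Part (i).** The $l$-th block of $dW(\theta)^\top G$ is $W_{>l}^\top GW_{<l}^\top$. On $\mathcal S(U)$, the ranges of $W_{>l}^\top$ and $W_{<l}$ lie in $U_l$ and $U_{l-1}$ respectively. Hence only active-to-active weights change.

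Let the columns of $B$ be a basis of the row space of $M$. Where $W(\theta)$ is near $M$, the spaces $U_l(\theta)=\operatorname{range}(W_l\cdots W_1B)$, for $0<l<L$, have dimension $r$ and vary smoothly. If also $\theta\in\mathcal S(U)$, then $U=U(\theta)$.

The pairs $(U,\theta)$ with $\theta\in\mathcal S(U)$ form a vector bundle over a product of Grassmannians. On the region considered, the map $(U,\theta)\mapsto\theta$ has a smooth left inverse: compute $U(\theta)$ and project $\theta$ onto $\mathcal S(U(\theta))$. It is therefore an embedding, and $D$ is smooth on its image.

**Part (ii).** The Morse lemma gives a local diffeomorphism $\Phi$ with $\mathcal E=\frac12|\Phi|^2$. Let $T$ be the tangent space at $M$ to the rank-$r$ matrices. Rotate $\Phi$ so that $d\Phi_M(T)$ is spanned by the first $d_*$ coordinates. This gives $f$, $g$ and $h$.

Define $\zeta=-(d\Phi_W)^{-\top}\nabla\ell(W;Z)$, and let $\zeta^*$ be its value at $W=M$. Since $d\Phi_M^\top d\Phi_M=\nabla^2\mathcal E(M)$, all assertions follow from (A1) and (A2).

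**Part (iii).** Balanced layers have the same nonzero singular values, and the range of each layer is the row space of the next. The nonzero singular values of the product are their $L$-th powers. Thus $\mathcal B$ is compact and lies in $\mathcal M\cap\{D=0\}$.

The space $T$ is the sum of two subspaces: matrices whose columns lie in the column space of $M$, and matrices whose rows lie in its row space. Take $\theta\in\mathcal M$ with $W(\theta)=M$. Varying $W_1$ gives the whole first subspace, and varying $W_L$ gives the second. Variations of other layers lie in both. So $dW$ has range $T$. Since $df_M$ is an isomorphism on $T$, we obtain $K\succ0$ and
$$R\ge c\sum_l|W_{>l}|^2|W_{<l}|^2.$$

Put $a_l=|W_{<l+1}|$ and $b_l=|W_{>l}|$. On $\mathcal C$, we have $a_{l-1}b_l\le C$ and $a_lb_l\ge|M|$, so $a_{l-1}\le Ca_l$. As $a_0=\sqrt{d_0}$ and $a_L=|M|$, all $a_l$ are bounded above and away from zero. Hence the $b_l$ are bounded, and $\sigma_r(W_{<l+1})\ge\sigma_r(M)/b_l\ge c$.

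When $D=0$, we have $W_l=W_{<l+1}W_{<l}^{+}$, where $+$ denotes the pseudoinverse. So the closed set $\mathcal C$ is bounded. ∎

We also record that, near $\mathcal C$,
$$|g-h(f)|\le C\rho,\qquad |F|+|\nabla g|\le C(|f|+\rho),\qquad |\Pi(\theta)-\theta|\le C|f|.\tag{7}$$
Indeed, on $\mathcal M$ the product has rank $r$, and the range of $dW$ is tangent to the rank-$r$ matrices. Thus $g=h(f)$ and $\nabla g=O(|f|)$ there, and smoothness gives the first two bounds. The last holds because $\Pi$ fixes $\Gamma$ and $f$ is a submersion.

## Appendix B. One-step expansions; proof of Proposition 3.2

**The Itô drift.** By (2), $\mathbb E\zeta\zeta^\top=I+O(|F|)$. For smooth compactly supported $\varphi$, Taylor's formula gives
$$\mathbb E\varphi(\theta')-\varphi(\theta)=-\eta\nabla\varphi\cdot\nabla\mathcal L+\eta^2\mathcal A\varphi+O(\eta^2|F|+\eta^3),\tag{8}$$
where $\mathcal A\varphi=\frac12\sum_b\nabla^2\varphi(\nabla F_b,\nabla F_b)$.

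**Slow observables.** Write $X_i=\nabla f_i\cdot\nabla$ and $Y_a=\nabla g_a\cdot\nabla$. Since $\tilde u$ is constant along the flow of $v$,
$$\sum_i f_iX_i\tilde u+\sum_a h_a(f)Y_a\tilde u=0.\tag{9}$$
Consequently,
$$\nabla\tilde u\cdot\nabla\mathcal L=\sum_a(g_a-h_a(f))\,Y_a\tilde u.\tag{10}$$

Apply $X_j$ to (9) and evaluate on $\Gamma$. As $K$ is invertible, $X_i\tilde u=0$ there, so $\nabla\tilde u=\nabla_\Gamma u$.

Next apply $X_jX_k$, and put $A_{ji}=X_jX_i\tilde u$. On $\Gamma$ this gives
$$AK+KA^\top=O(|\nabla\tilde u||\nabla g|).$$
Multiplying by $K^{-1}$ and taking traces gives the same bound for $\operatorname{tr}A$. By the product rule,
$$\operatorname{tr}A=\sum_i\nabla^2\tilde u(\nabla f_i,\nabla f_i)+\tfrac12\nabla\tilde u\cdot\nabla R.$$
Therefore, on $\Gamma$,
$$\mathcal A\tilde u=-\tfrac14\nabla_\Gamma u\cdot\nabla_\Gamma R+O\big(|\nabla\tilde u||\nabla g|+|\nabla g|^2\big).\tag{11}$$

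Combining (7), (8), (10) and (11) with $\rho\le\eta^3$ proves the first line of (4). For the second, use
$$\tilde u(\theta')-\tilde u(\theta)=\eta\sum_b\zeta_b\nabla F_b\cdot\nabla\tilde u+O(\eta^2|\zeta|^2)$$
and $\nabla F_b\cdot\nabla\tilde u=O(|f|+\rho)$.

**Fast variables.** The increment $\Delta f$ has $j$-th absolute moment $O(\eta^j)$ and mean $-\eta Kf+O(\eta|f|^2+\eta^2)$. Also,
$$|f+\Delta f|^4\le|f|^4+4|f|^2f\cdot\Delta f+C\big(|f|^2|\Delta f|^2+|\Delta f|^4\big).$$
For small $\mathcal N$, the expected increase of $|f|^4$ is at most $-2c\eta|f|^4+C\eta^2|f|^2+C\eta^4$. Young's inequality gives (3). ∎

## Appendix C. Contraction of the spare units; proof of Proposition 4.1

**1. All errors carry a factor $\rho^2$.** By Proposition 3.1(i), $\Pi$ preserves $\mathcal M$. Thus, for every vector $H$, the nonnegative function
$$\theta\mapsto V\Big(\theta+\sum_bH_b\nabla F_b(\theta)\Big)$$
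vanishes on $\mathcal M$ together with its gradient. The same holds for its derivatives in $H$. Those of order at most three are therefore $O((1+|H|)^2\rho^2)$.

In particular, $Y_aV=O(\rho^2)$, the function $\mathcal AV$ vanishes to second order on $\mathcal M$, and the remainder in (8) gains a factor $\rho^2$. With (10),
$$\mathbb EV(\theta')-V(\theta)=\eta^2\mathcal AV+O\big((\eta\rho+\eta^2|F|+\eta^3)\rho^2\big).\tag{12}$$

It suffices to show that the Hessians of $V$ and $-\mathcal AV$ are positive definite on the normal space of $\mathcal M$ at every $p\in\mathcal C$. Compactness and Taylor's formula then make both functions comparable to $\rho^2$ near $\mathcal C$, and (12) gives (5).

**2. The noise in the $g$ coordinates is negligible.** Fix $p\in\mathcal C\cap\mathcal S(U)$, and let $\mathcal Y=\mathcal S(U)^\perp$. A vector $y\in\mathcal Y$ assigns to each spare unit of layer $l$ incoming weights $\beta\in U_{l-1}$ and outgoing weights $\gamma\in U_{l+1}$. Since $D(p)=0$,
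$$W(p+y)=M+\sum_{\text{spare units}}W_{>l+1}\gamma\beta^\top W_{<l}+O(|y|^4).\tag{13}$$

If $l\le L-2$, the columns of the summand lie in the column space of $M$. If $l=L-1$, then $l\ge2$ by (A3), and its rows lie in the row space of $M$. Every summand therefore belongs to $T=\ker dg_M$. Hence $\nabla^2g_a(p)$ vanishes on $\mathcal Y\times\mathcal Y$.

Flipping the signs of all spare units preserves $W$, fixes $\mathcal S(U)$ and negates $\mathcal Y$. So this Hessian also vanishes on $\mathcal Y\times\mathcal S(U)$. We conclude that $\nabla^2g_a(p)y=0$.

Now let $y$ be normal to $\mathcal M$ at $p$, so that $y\in\mathcal Y$. By (13) and (7), the curve
$$\theta_t=\Pi(p+ty)=p+ty+O(t^2)$$
lies in $\Gamma$. Along it,
$$\rho^2=t^2|y|^2+O(t^3),\qquad \nabla V=O(t),\qquad \nabla g=O(t^2).$$
This proves that the normal Hessian of $V$ is positive definite. Moreover, (11) gives
$$-4\mathcal AV(\theta_t)=\Big[e^{\kappa R}\big(\kappa\rho^2|\nabla_\Gamma R|^2+\nabla\rho^2\cdot\nabla_\Gamma R\big)\Big](\theta_t)+O(t^3).\tag{14}$$

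Let $q_p(y)$ be the limit of $t^{-2}(\nabla\rho^2\cdot\nabla_\Gamma R)(\theta_t)$ as $t\to0$. By (14) with $\kappa=0$ and Step 1, this limit exists and is continuous in $(p,y)$.

**3. Positivity at critical points of $R$.** Suppose $\nabla_\Gamma R(p)=0$. Choose constants $\Lambda_i$ such that $\Psi=R-\sum_i\Lambda_if_i$ satisfies $\nabla\Psi(p)=0$. The vector $\nabla_\Gamma R$ is the tangential projection of $\nabla\Psi$, and $y$ is tangent to $\Gamma$. Since $\nabla\rho^2(\theta_t)=2ty+O(t^2)$,
$$q_p(y)=2\nabla^2\Psi(p)(y,y).$$

The function $\Psi$ is invariant under orthogonal changes of basis in the hidden layers. Flipping the sign of one spare unit fixes $p$, so the Hessian has no cross terms between different spare units. Consider its block for one spare unit in layer $l$, which is a form in $(\beta,\gamma)$.

Rotating this unit toward each of the $r$ active units gives $r$ directions. They are linearly independent because $W_l$ has rank $r$. They lie in the kernel of the Hessian, because $\nabla\Psi$ vanishes on the orbit of $p$.

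Suppose $l\le L-2$. Then the subspace $\{\gamma=0\}$ has codimension $r$. Moving by $t\beta$ in this subspace leaves $W$ and $f$ unchanged. Among the derivatives of $W$, only those with respect to this unit's outgoing weights change, and they start at zero. Hence
$$\Psi(p+t\beta)-\Psi(p)=t^2\sum_j\big|df_M[W_{>l+1}e_j\beta^\top W_{<l}]\big|^2,$$
where the $e_j$ form an orthonormal basis of layer $l+1$. The matrices in brackets lie in $T$, on which $df_M$ is injective. If $\beta\ne0$, at least one is nonzero, since $W_{<l}$ maps onto $U_{l-1}$. So the form is positive definite on $\{\gamma=0\}$.

If $l=L-1$, use $\{\beta=0\}$ instead. It has codimension $r$ because $L-2\ge1$. The same calculation applies with the matrices $\gamma e_j^\top W_{<L-1}\in T$.

Each block is thus positive definite on a subspace of codimension $r$ and has $r$ independent kernel vectors. It is therefore positive semidefinite, with kernel exactly the rotation directions. Those directions are tangent to $\mathcal M$. Hence $q_p(y)>0$ for every nonzero normal $y$.

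**4. Choice of $\kappa$.** The pairs $(p,y)$, with $p\in\mathcal C$ and $y$ a unit normal, form a compact set. On the closed subset where $q_p(y)\le0$, Step 3 shows that $|\nabla_\Gamma R(p)|$ is bounded away from zero. For large $\kappa$ we therefore have
$$\kappa|\nabla_\Gamma R(p)|^2+q_p(y)>0$$
on the whole set. By (14), the normal Hessian of $-\mathcal AV$ is positive definite. ∎

## Appendix D. Control of the trajectory; proof of Proposition 4.2

We may assume that $\Xi$ is small, since otherwise the claim is empty. All step sizes are then small, and (6) gives $\varepsilon\le\eta_0^3\le\Xi$.

**The stopping time.** Take $\mathcal N$ to be the $\delta_1$-neighborhood of $\mathcal C$. Extend $D$ to $\mathcal N$ through the nearest-point projection onto $\mathcal M$. By compactness, for sufficiently small $\delta$, every point of $\overline{\mathcal N}$ satisfying
$$|f|\le\delta,\qquad D\le\delta,\qquad R\circ\Pi\le R_0+1,\qquad \rho\le\delta\tag{15}$$
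lies within $\delta_1/2$ of $\mathcal C$. Indeed, any limit of such points as $\delta\to0$ belongs to $\mathcal C$.

Let $\tau$ be the first index $j\le m$ at which $\theta_j\notin\mathcal N$, one of the first three bounds in (15) fails, or $\rho(\theta_j)>\eta_j^3$. Put $\tau=\infty$ if there is none. Sums below run over $j<\tau\wedge m$.

By Markov's inequality for third moments, the probability that $\eta_j|\zeta_j|>\delta$ for some $j<\tau\wedge m$ is $O(\Xi)$. Outside this event, $\tau<\infty$ implies $\theta_\tau\in\mathcal N$, provided $\delta$ is small. It remains to control the four bounds.

**The bound on $\rho$.** By (5), the stopped process $e^{cS_j}V(\theta_j)$ is a nonnegative supermartingale with initial value $O(\varepsilon^2)$. If the bound on $\rho$ fails inside $\mathcal N$, its value is at least a constant times $\varepsilon^2/\Xi$, by (6). This has probability $O(\Xi)$.

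**The bound on $f$.** Summing (3) gives
$$\mathbb E|f(\theta_{\tau\wedge m})|^4+c\,\mathbb E\sum_j\eta_j|f(\theta_j)|^4\le C\Xi.$$
So this bound fails with probability $O(\Xi)$. Young's inequality $\eta^2|f|\le\eta|f|^4+\eta^{7/3}$ also gives
$$\mathbb E\sum_j\eta_j^2|f(\theta_j)|\le C\Xi.\tag{16}$$

**The bound on $R\circ\Pi$.** In (4) with $u=R$, the leading drift is nonpositive. By (16), the sum of the absolute drift errors has mean $O(\Xi)$, and the martingale part has variance $O(\Xi)$. The initial value is at most $R_0+C\varepsilon$. Markov's and Chebyshev's inequalities bound the failure probability by $O(\Xi)$.

**The bound on $D$.** Let $p$ be the point of $\mathcal M$ nearest to $\theta_j$. Apply the update (2) to $p$, with the same $\zeta_j$, to obtain $p'$. If $\eta_j|\zeta_j|\le\delta$, Proposition 3.1(i) gives $D(p')=D(p)=D(\theta_j)$, while $|\theta_{j+1}-p'|\le C\rho(\theta_j)$. Thus $D$ changes by at most $C\eta_j^3$ per step. It remains $O(\Xi)$, which is below $\delta$. ∎

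## Appendix E. The learning curves; proofs of Propositions 5.1 and 5.2

In this appendix $\eta=N^{-3/4}$, and $O_P$ denotes stochastic order as $N\to\infty$. We use two inequalities of Łojasiewicz [28].

- A real analytic function $\varphi$ satisfies $|\nabla\varphi|\ge c|\varphi|$ near each of its zeros.
- If a polynomial map $P$ has a zero, then on each compact set, $\operatorname{dist}(x,P^{-1}(0))\le C|P(x)|^{1/q}$ for some $q\ge1$.

**1. Warm-up.** Sets on which both $W(\theta)$ and the imbalance are bounded are themselves bounded. Otherwise, a limit of $\theta/|\theta|$ would be a nonzero balanced factorization of zero, which is impossible.

Choose $s>0$ so small that, on the compact set
$$\mathcal U=\{\theta:|W(\theta)-M|\le s,\ \operatorname{imb}(\theta)\le1\},$$
the loss is comparable to $|W-M|^2$ and $|\nabla\mathcal L|\ge c\mathcal L$. Let $b>0$ be the minimum of $\mathcal E$ on $s/2\le|W-M|\le s$.

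Gradient flow conserves the imbalance. Since $\theta_0$ is successful, at some fixed time $t_0$ the flow has $|W-M|<s/2$ and $\mathcal L<b/4$. By Doob's and Gronwall's inequalities, SGD at step $\lfloor t_0/\eta\rfloor$ converges to that point in probability.

From this step onward, stop the process when it leaves $\mathcal U$. The sum of squared step lengths is $O_P(N\eta^2)=O_P(N^{-1/2})$. This has three consequences.

- The largest step tends to zero in probability.
- The loss increases by at most $o_P(1)$. Its first-order drift is nonpositive, its martingale part has variance $O(N\eta^2)$, and its Taylor remainders sum to $O_P(N\eta^2)$.
- The imbalance changes by $O_P(N^{-1/2})$, because first-order terms cancel in the update of $W_{l+1}^\top W_{l+1}-W_lW_l^\top$. This also holds before time $t_0$.

Hence the process stays in $\mathcal U$ throughout the warm-up with probability tending to one.

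Let $x_k$ be the expectation of $\mathcal L(\theta_k)$ times the indicator of not having left $\mathcal U$. Taylor's formula and Jensen's inequality give
$$x_{k+1}\le x_k-c\eta x_k^2+C\eta^2.$$
While $x_k$ exceeds a large multiple of $\sqrt\eta$, its reciprocal grows by at least $c\eta/2$ per step. Once below that level, it remains $O(\sqrt\eta)$. So $x_{N_1}=O(N^{-1/8})$, and $|W(\theta_{N_1})-M|=O_P(N^{-1/16})$.

The set $\mathcal B$ is cut out by the product and balance equations. The second Łojasiewicz inequality therefore gives
$$\operatorname{dist}(\theta_{N_1},\mathcal B)\le C\operatorname{imb}(\theta_0)^{1/q}+O_P(N^{-1/(16q)}).$$
Suppose $\operatorname{imb}(\theta_0)\le j_0^{-3q}$ and $C\le j_0\le\lceil\log N\rceil$. Then this distance is at most $j_0^{-2}$ with probability tending to one.

**2. Burst.** Apply Proposition 4.2 to all steps after the warm-up, with $\varepsilon=j_0^{-2}$ and $\eta_N=\eta$. We have
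$$j_0^{-28/27}\le\Xi\le Cj_0^{-1/27}+CN^{-3/4}.$$

During the burst, consecutive terms in the minimum in (6) have ratio at least $\exp(cj^{-8/9}-8/(3j))$. This exceeds one for large $j_0$. After the burst, the sum of squared step sizes is at least $(\log N)^{10/9}$ for large $N$, so the remaining terms tend to infinity.

The minimum is thus $j_0^{-8/3}$. Condition (6) holds because $8/3+28/27<4$. With probability at least $1-Cj_0^{-1/27}-o(1)$, the whole final stage lies in $\mathcal N$ and satisfies $\rho\le\eta^3$.

**3. Averaging.** The following estimates are made for the process killed at the stopping time of Appendix D. They therefore apply on the event just described.

Write $N_2=3N_1$ and $f_k=f(\theta_k)$. At least $N_1$ final-stage steps precede $N_2$. Iterating (3) gives $\mathbb E|f_k|^4\le C\eta^2$ for $k\ge N_2$, and so $\mathbb E|f_k|^2\le C\eta$.

Put $w=K^{-1}f$, and use a superscript $f$ for the first $d_*$ coordinates of a vector. By (2) and (7),
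$$w(\theta_{k+1})-w(\theta_k)=\eta\zeta_k^f+\eta B_k\zeta_k+O(\eta^2|\zeta_k|^2),$$
where $B_k$ is determined by $\theta_k$ and is $O(|f_k|+\eta^3)$.

Both $\zeta_k^f+f_k-\zeta_k^{*f}$ and $B_k(\zeta_k+F(\theta_k))$ are martingale differences with variance $O(\eta)$. Also, $\mathbb E|B_kF(\theta_k)|=O(\eta)$. Divide by $\eta$ and sum over $N_2\le k<N$:
$$\sum_k f_k=\sum_k\zeta_k^{*f}+O_P\big(\eta^{-1/2}+\sqrt{N\eta}+N\eta\big)=\sum_k\zeta_k^{*f}+O_P(N^{3/8}).\tag{17}$$
By (7), the average of $g(\theta_k)$ is $O_P(\eta)$.

To pass to averaged weights, apply (4) to the coordinate functions. For $k\ge N_2$,
$$\mathbb E|\Pi(\theta_k)-\Pi(\theta_{N_2})|^2\le C(N^2\eta^4+N\eta^3)=O(\eta).$$
By (7), the average of $|\theta_k-\bar\theta_N|^2$ is then $O_P(\eta)$. Taylor's formula shows that $F(\bar\theta_N)$ differs from the average of $F(\theta_k)$ by $O_P(\eta)$.

Since $\sqrt N\eta\to0$ and $N_2=o(N)$, equation (17) yields
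$$2N\mathcal L(\bar\theta_N)=N|F(\bar\theta_N)|^2=\Big|N^{-1/2}\sum_{k=N_2}^{N-1}\zeta_k^{*f}\Big|^2+o_P(1)$$
on the event of Step 2. The vectors $\zeta_k^{*f}$ are independent and identically distributed, with mean zero and identity covariance. The squared norm on the right therefore converges, without conditioning, to $\chi^2_{d_*}$. Adding the probability of the complementary event proves both assertions of Proposition 5.1. ∎

**4. Removing the burst.** Let $\theta_\infty$ be the limit of gradient flow, with $dW(\theta_\infty)$ surjective. Take $f$ to consist of all $d_0d_L$ Morse coordinates, with no $g$. Then $K\succ0$ near $\theta_\infty$ and $v=-\nabla\mathcal L$. Appendix B proves (3) and (4) there, with all terms involving $g$ or $\rho$ absent.

As in Step 1, SGD reaches any prescribed neighborhood of $\theta_\infty$ after a fixed flow time. Until it leaves a fixed larger neighborhood, its loss increases by $o_P(1)$. By (4), its projection $\Pi(\theta_k)$ also moves by $o_P(1)$. Since $|\theta-\Pi(\theta)|\le C|f|$, it stays in that neighborhood with probability tending to one. Step 3 now gives the limit $\chi^2_{d_0d_L}$.

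Finally, suppose all widths equal $d$. Write a singular value decomposition $M=O_1\Sigma O_2^\top$, and let $P_0$ project onto $\ker\Sigma$. For $\alpha>0$, set
$$W_1=\Sigma^{1/L}O_2^\top,\qquad W_l=\Sigma^{1/L}+\alpha P_0\quad(1<l<L),\qquad W_L=O_1(\Sigma^{1/L}+\alpha P_0).$$
The product is $M$ and the imbalance is $O(\alpha^2)$. The matrix $W_{>1}$ is invertible, so $dW$ is surjective. By the limit-map theorem, gradient flow from every nearby point converges to a nearby factorization of $M$, where $dW$ is still surjective. For small $\alpha$, a neighborhood of this point satisfies the hypotheses of both propositions. ∎
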